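# On the complexity of calmness of optimal values and feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to decide calmness from below and from above of the optimal value function, and calmness, Lipschitz lower semicontinuity and the Aubin property of the feasible set mapping. The programs have rational polynomial data, constraints indexed by finitely many points or cubes, and a bounded nominal solution set with one known element. Each property is complete for the first, second or third universal level of the theory of the reals. We find the level for finite and for semi-infinite programs, with and without the promise of quasiconvexity. In particular, calmness of a finite system is $\forall\mathbb R$-complete if all right-hand sides vary. It is $\forall\exists\mathbb R$-complete for quadratic systems in which only one right-hand side varies, and for linear semi-infinite systems. Unless $\exists\mathbb R=\forall\mathbb R$, these last two cases admit no efficiently constructible characterization by the absence of a singular sequence. On the positive side, a theorem of the alternative shows that quasiconvexity brings calmness from above for semi-infinite programs from the third level down to the first.

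**Keywords.** Calmness; Optimal value function; Quasiconvex programs; Semi-infinite programs; Theory of the reals.

**2020 Mathematics Subject Classification.** 90C31, 90C34, 49J53, 68Q17.

## 1. Introduction

We study the parametric program

$$P(t):\quad f(x,t)\to\min_x\quad\text{s.t. } x\in M(t):=\{x\in\mathbb R^n\mid g_i(x,t)\le0,\ i\in I\},\tag{1.1}$$

where $t\in\mathbb R^p$ is close to $0$ and the data are polynomial:

$$\begin{gathered}I=\{1,\dots,m\}\times[0,1]^l,\qquad g_{(j,v)}(x,t)=G_j(v,x,t),\\ f,G_1,\dots,G_m\ \text{are polynomials with rational coefficients.}\end{gathered}\tag{1.2}$$

This is a semi-infinite program (SIP), and we call it *finite* if $l=0$. Its optimal value is $\varphi(t)$ and its solution set is $\Psi(t)$. Our standing assumption is that $0\in\Psi(0)$ and $\Psi(0)$ is bounded. The program is *quasiconvex* if all functions $f(\cdot,t)$ and $g_i(\cdot,t)$ are quasiconvex. We also consider the nominal system with all right-hand sides perturbed,

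$$\widetilde M(b):=\{x\mid g_i(x,0)\le b_i,\ i\in I\},\qquad b\in C(I).$$

Six properties are of interest:

- (B) $\varphi$ is calm at $0$ from below;
- (A) $\varphi$ is calm at $0$ from above;
- (L) $M$ is Lipschitz lower semicontinuous at $(0,0)$;
- (C) $M$ is calm at $(0,0)$;
- (P) $M$ has the Aubin (pseudo-Lipschitz) property at $(0,0)$;
- (R) $\widetilde M$ is calm at $(0,0)$.

Klatte [1] showed, for more general data, that (L) implies (A), and that a quasiconvex program satisfies (B) if $M$ is calm on $\{0\}\times\Psi(0)$. His starting question was what makes $\varphi$ calm beyond the linear programs of [2], above all under infinitely many constraints. He left the computation of moduli for later work.

Many sufficient conditions for calmness of constraint systems are available, see e.g. [3, 4]. For (R) there is an exact one. It fails precisely if, along some sequence of infeasible points tending to $0$, convex combinations of the gradients of the most violated constraints tend to zero. We refer to [5, 6, 7] for results of this kind, and to [8] for recent modulus formulas in the convex case. For general mappings, the exact conditions known to us, such as those based on nonlocal slopes [9], keep the pattern "for every point there is another point" of the definition. It is natural to ask when this alternation can be replaced by a test on gradients and multipliers.

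We answer this question for the model (1.1)–(1.2) in terms of computational complexity. Let $\Pi_k\mathbb R$ be the class of problems that reduce to real sentences with $k$ alternating quantifier blocks, the first one universal. Our main result, Theorem 3.5, states that each property is $\Pi_k\mathbb R$-complete, with $k$ as in Table 1.

| Class of programs | (B) | (A) | (L) | (C) | (P) | (R) |
|---|---|---|---|---|---|---|
| finite, quasiconvex | 1 | 1 | 1 | 1 | 1 | 1 |
| finite | 1 | 2 | 2 | 2 | 2 | 1 |
| semi-infinite, quasiconvex | 2 | 1 | 1 | 2 | 2 | 2 |
| semi-infinite | 2 | 3 | 3 | 3 | 3 | 2 |

*Table 1. The level $k$. The dimensions are part of the input. The standing assumption and quasiconvexity are promised, not tested.*

Suppose that $\exists\mathbb R\ne\forall\mathbb R$, an unproved analogue of $\mathrm{NP}\neq\mathrm{coNP}$. Then a criterion of the form "there is no singular sequence", in the sense of Corollary 3.1, exists exactly for the entries equal to $1$. Thus the known criterion for (R) has no counterpart for finite systems with some right-hand sides held fixed. For finite programs, calmness of $M$ is then also harder to test than calmness of $\varphi$ from below, for which it is the usual hypothesis. Finally, quasiconvexity reverses the order of the two halves of calmness for SIPs: (A) is the harder half in general and the easier half in the quasiconvex case.

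Hardness results are well known for local optimality [10, 11] and for recognizing quasiconvexity [12]. Closest to our work are three papers on the hierarchy $\Pi_k\mathbb R$. Bürgisser and Cucker [13] studied quantifiers such as "for all small $\varepsilon$", with applications to continuity of functions given by circuits. Jungeblut, Kleist and Miltzow [14] classified the computation of the Hausdorff distance of semialgebraic sets, and we borrow their idea of scaling down the existential variables. Schaefer and Štefankovič [15] showed that the quantifiers may be restricted to cubes. To our knowledge, the levels in Table 1 had not been determined.

Section 2 collects definitions and known tools. Section 3 proves the classification and draws consequences for criteria and moduli, and Section 4 comments on its scope.

## 2. Terminology and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, $B(x,r)=x+rB$ and $a_+=\max\{a,0\}$. The space $C(I)$ carries the maximum norm. An equation among the constraints stands for two inequalities.

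The function $\varphi$ is *calm at $0$ from below* [*from above*] if, for some $\rho>0$ and all $t$ near $0$,

$$\varphi(t)\ge\varphi(0)-\rho\|t\|\qquad[\varphi(t)\le\varphi(0)+\rho\|t\|].$$

The infimum of these $\rho$ is the respective *modulus*. The mapping $M$ is *Lipschitz lower semicontinuous* at $(0,0)$ if $\operatorname{dist}(0,M(t))=O(\|t\|)$. It has the *Aubin property* there if, for some $\varepsilon,\rho>0$,

$$M(t)\cap\varepsilon B\subset M(t')+\rho\|t-t'\|B\qquad\text{whenever }\|t\|,\|t'\|\le\varepsilon.\tag{2.1}$$

It is *calm* if (2.1) holds for $t'=0$, and *calm of order $q$* if this is so with $\|t\|^q$ in place of $\|t\|$.

Put $h(x):=\max_{i\in I}g_i(x,0)$. Property (R) is equivalent to the local error bound

$$\operatorname{dist}(x,M(0))\le\rho\,h(x)_+\qquad\text{for some }\rho>0\text{ and all }x\text{ near }0.\tag{2.2}$$

It is therefore also equivalent to calmness of the one-parameter mapping $t\mapsto\{x\mid h(x)\le t\}$.

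Our *formulas* are first-order formulas over $\mathbb R$ whose terms are built from variables and binary integers by $+,-,\cdot$. A $\Pi_k$ [$\Sigma_k$] formula is a prenex formula with $k$ alternating quantifier blocks, the first one universal [existential]. A problem lies in $\Pi_k\mathbb R$ [$\Sigma_k\mathbb R$] if it reduces in polynomial time to the truth of such sentences. One writes $\exists\mathbb R=\Sigma_1\mathbb R$, $\forall\mathbb R=\Pi_1\mathbb R$ and $\forall\exists\mathbb R=\Pi_2\mathbb R$. The class $\Pi_k\mathbb R$ contains the level $\Pi_k^p$ of the polynomial hierarchy.

An input (1.2) is given by lists of monomials with exponents in unary. Upper bounds have to be correct on inputs that satisfy the promises, and reductions have to produce such inputs. We say that it is *hard to distinguish* (a) from (b) if a reduction sends true sentences to case (a) and false ones to case (b). If only constraints are specified, we take $f=\|x\|^2$.

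The first lemma is a standard use of quantifier elimination, cf. [13, 14].

**Lemma 2.1.** *Fix $k$, and let $F(K)$ be a formula with at most $k$ quantifier blocks and one free variable $K$. Its truth value is constant for $K\ge2^{2^r}$, where $r$ is a fixed polynomial in the length of $F$. If $F$ is a $\Pi_k$ formula, then "$F(K)$ holds for all large $K$" can be turned into an equivalent $\Pi_k$ sentence in polynomial time.*

*Proof.* By [16, Thm. 14.16], $F$ is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit sizes at most $2^{\mathrm{poly}}$. Here poly stands for a polynomial in the length of $F$. Cauchy's bound on the roots gives the first claim. For the second, use the sentence saying that $K_0=2$ and $K_{j+1}=K_j^2$ $(j<r)$ imply $F(K_r)$. □

The next lemma is the bounded normal form of Schaefer and Štefankovič [15]. We include a proof of the version needed here.

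**Lemma 2.2.** *Consider sentences with $k$ alternating blocks, the last one existential, in which all variables range over $[0,1]$ and the quantifier-free part is a system of equations of degree at most two. Deciding them is hard for $\Sigma_1\mathbb R$ if $k=1$, for $\Pi_2\mathbb R$ if $k=2$, and for $\Sigma_3\mathbb R$ if $k=3$.*

*Proof.* Start from a $\Sigma_k$ sentence. With auxiliary variables in the last block, its quantifier-free part becomes $E=0$ or $E\ne0$ for a quartic polynomial $E$, according as that block is existential or universal. After substituting $(2x_j-1)/(x_j(1-x_j))$ for each variable $x_j$ and clearing denominators, we may let all variables range over $(0,1)$. Put $\delta(x)=\min_j\min\{x_j,1-x_j\}$.

We claim that each formula $\Theta(u)$ of this kind that starts with $\exists$ is equivalent to

$$V(u,\varepsilon)\ge0\quad\text{for some }\varepsilon\in(0,1].$$

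Here $V$ is continuous and nonincreasing in $\varepsilon$. It is obtained by maximizing and minimizing over closed unit cubes, in the pattern of the quantifiers of $\Theta$. The function being optimized is computed by a circuit of polynomial size with gates $+,-,\cdot,\min$, whose gate values are bounded by $2^{\mathrm{poly}}$.

For one block, take $V=\max_x\min\{\delta(x)-\varepsilon,-E^2\}$. Now let $\Theta(u)$ be $\exists x\,\neg\Theta'(u,x)$, and let $V'$ belong to $\Theta'$. Then $\neg\Theta'(u,x)$ says that $y(\eta):=-V'(u,x,\eta)$ is positive on $(0,1]$.

By quantifier elimination, $S(\eta,y(\eta))=0$ for a nonzero real polynomial $S$ of degree at most $D=2^{\mathrm{poly}}$, where $D$ does not depend on $(u,x)$. If $y$ is positive on $(0,1]$, we may cancel powers of $y$ and assume $S(\cdot,0)\not\equiv0$. Since $|S(\eta,0)|=O(y(\eta))$, it follows that $y(\eta)\ge\varepsilon\eta^D$ on $[0,1]$ for some $\varepsilon>0$. The converse is clear, so we can take

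$$V(u,\varepsilon)=\max_x\min_{\eta\in[0,1]}\min\{\delta(x)-\varepsilon,\,-V'(u,x,\eta)-\varepsilon\eta^D\}.$$

The power $\eta^D$ is computed by repeated squaring, and the minimum over $\eta$ merges with the first block of $-V'$. This proves the claim.

By Lemma 2.1, the given sentence is equivalent to $V(\varepsilon_1)\ge0$, and its negation to $-V(\varepsilon_1)-\varepsilon_2\ge0$. Both $\varepsilon_1$ and $\varepsilon_2$ arise from $1/2$ by polynomially many squarings. Use the first form for $k=1,3$ and the second for $k=2$, so that the last block is existential.

Finally, add variables for the gates and slack variables to that block, and rescale them to $[0,1]$. A gate $c=\min\{a,b\}$ is expressed by $c\le a$, $c\le b$ and $(a-c)(b-c)=0$. □

Our reductions start from compact sets

$$Z=\{z\in[0,1]^N\mid q_j(z)=0\ \text{for all }j,\quad G(z,v)\le0\ \text{for all }v\in[0,1]^l\},\tag{2.3}$$

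given by finitely many polynomials with $\deg q_j\le2$ and $\deg G\le4$. Let $U$ be the projection of $Z$ onto the first $d\ge1$ coordinates. Part (i) of the following lemma is known from [17].

**Lemma 2.3.**

(i) *It is $\Pi_1\mathbb R$-hard to decide whether $0$ is the only common zero of given quadratic forms.*

(ii) *Deciding whether $U=[0,1]^d$ is $\Pi_2\mathbb R$-hard for $G=0$, and $\Pi_3\mathbb R$-hard in general.*

*Proof.* (i) Let $G=0$. Then $Z$ is empty if and only if the forms $w^2q_j(y/w)$ and $y_j(w-y_j)-e_j^2$ in the variables $(w,y,e)$ have only the trivial common zero. Apply Lemma 2.2 with $k=1$.

(ii) The first claim is Lemma 2.2 with $k=2$. Negating the case $k=3$ gives the $\Pi_3\mathbb R$-hard sentences $\forall u\,\exists u'\,\forall v:H(u,u',v)>0$ over unit cubes, where $H$ is a sum of squares of quadratic polynomials. By compactness and Lemma 2.1, we may replace $H>0$ by $H\ge2^{-2^r}$. Now take $z=(u,u',e_0,\dots,e_r)$, the equations $2e_0=1$ and $e_{j+1}=e_j^2$, and $G=e_r-H$. □

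We also recall the criterion for (R) mentioned in the introduction, cf. [5, 6, 7]. Put
$$\partial h(x)=\operatorname{conv}\{\nabla_xg_i(x,0)\mid g_i(x,0)=h(x)\}.$$

**Lemma 2.4.** *Property* (R) *holds if and only if, for all large $K$,*

$$\|x\|\le1/K,\quad h(x)>0,\quad \zeta\in\partial h(x)\quad\Longrightarrow\quad\|\zeta\|\ge1/K.\tag{2.4}$$

*Proof.* Assume (2.2), and let $x$ be near $0$ with $h(x)>0$. Let $y$ be a nearest point of $M(0)$ and $\sigma=\|x-y\|$, so that $0<\sigma\le\|x\|$. For $\zeta\in\partial h(x)$, Taylor's formula gives $0\ge h(x)+\langle\zeta,y-x\rangle-c\sigma^2$ with a uniform constant $c$. Hence $\|\zeta\|\ge1/\rho-c\sigma$, which yields (2.4).

Conversely, assume (2.4), and let $y$ minimize $h(y)_++\|y-x\|/(2K)$. Then $\|y-x\|\le2Kh(x)_+$, so $\|y\|\le1/K$ for small $x$. If $h(y)>0$, optimality would give some $\zeta\in\partial h(y)$ with $\|\zeta\|\le1/(2K)$. Thus $y\in M(0)$, and (2.2) follows. □

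## 3. Complexity of Calmness

We begin with the tool behind the upper bounds for quasiconvex programs. It certifies that a system has no solution in a ball, without any constraint qualification and although gradients may vanish at nonminimal points. The argument adapts the certificates of cutting plane methods, cf. [18].

Let $h_i$, $i\in J$, be quasiconvex polynomials on $\mathbb R^n$ with a common Lipschitz constant $\Lambda>0$ on $B(c,r+1)$, where $r\ge0$ and $J$ is any set. For $0<\varepsilon\le1$, call $(z,\nu)$ an *$\varepsilon$-cut* if $\|\nu\|=1$ and there is an index $i$ such that

- $h_i(z)>\Lambda\varepsilon$, and
- either $h_i$ is constant, or $\nabla h_i(z)=\mu\nu$ for some $\mu>0$.

**Theorem 3.1.** *Under these assumptions, the system $h_i(x)\le0$, $i\in J$, has no solution in $B(c,r)$ if and only if there are $\varepsilon\in(0,1]$, $\varepsilon$-cuts $(z_j,\nu_j)$, $j=0,\dots,n$, and weights $\lambda_j\ge0$ with sum $1$ such that*

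$$\sum_j\lambda_j\langle\nu_j,c-z_j\rangle+\varepsilon>r\,\Big\|\sum_j\lambda_j\nu_j\Big\|.\tag{3.1}$$

*Proof.* Associate with an $\varepsilon$-cut the affine function $\ell(x)=\langle\nu,x-z\rangle+\varepsilon$. Inequality (3.1) says that $\sum_j\lambda_j\ell_j$ is positive on $B(c,r)$.

Let $x\in B(c,r)$ solve the system, and let $(z,\nu)$ be an $\varepsilon$-cut with index $i$. Then $h_i$ is not constant, and $h_i(x+\varepsilon\nu)\le\Lambda\varepsilon<h_i(z)$. Quasiconvexity gives $\langle\nabla h_i(z),x+\varepsilon\nu-z\rangle\le0$, that is, $\ell(x)\le0$. So (3.1) is impossible.

Now suppose that the ball contains no solution. By compactness, there is $\varepsilon\in(0,1]$ such that each $x\in B(c,r)$ satisfies $h_i(x)>\Lambda\varepsilon$ for some $i$. The gradient of a nonconstant polynomial is nonzero on a dense set. Hence, whether or not $h_i$ is constant, there is an $\varepsilon$-cut with $\|z-x\|<\varepsilon$, and this cut has $\ell(x)>0$.

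The compact convex sets $B(c,r)\cap\{\ell\le0\}$ therefore have empty intersection. By Helly's theorem, so do $n+1$ of them. Thus $\max_{0\le j\le n}\ell_j>0$ on the ball, and the minimax theorem provides a convex combination that is positive there. □

We turn to lower bounds. The gap in part (i) of the next theorem covers every stability notion between Lipschitz continuity and Hölder calmness of a fixed order.

**Theorem 3.2.**

(i) *Fix an integer $\beta\ge2$. Consider $M(t)=\{x\in\Omega\mid g(x)\le t\}$, $t\in\mathbb R$, where $\deg g=\beta$ and $\Omega$ is a cone given by linear inequalities and homogeneous quadratic equations. It is $\Pi_2\mathbb R$-hard to distinguish the following cases:*

  (a) *$M(t)\subset M(t')+\sqrt n\,|t-t'|B$ for all $t,t'\in\mathbb R$;*

  (b) *$M$ is not calm at $(0,0)$ of any order greater than $1/\beta$.*

(ii) *Consider finite programs with quadratic data, $M(0)=\{0\}$ and $\varphi$ continuous at $0$. It is $\Pi_2\mathbb R$-hard to distinguish the case that* (A) *and* (L) *both hold from the case that both fail.*

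*If one additional unperturbed semi-infinite constraint of degree at most $8$ is allowed, both problems are $\Pi_3\mathbb R$-hard.*

*Proof.* We reduce from Lemma 2.3(ii). The cone $\widehat Z:=\{(w,wz)\mid w\ge0,\ z\in Z\}\cup\{0\}$ is the set of all $(w,y)$ with

$$0\le y_j\le w,\qquad w^2q_j(y/w)=0,\qquad w^4G(y/w,v)\le0\quad(v\in[0,1]^l).$$

The last two expressions are polynomials, homogeneous in $(w,y)$. The last constraint is absent if $G=0$, so one argument covers both levels.

(i) Use the variables $x=(s,\xi,w,y)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^N$. Put $g(x)=s^\beta-w$, and define $\Omega$ by

$$(w,y)\in\widehat Z,\qquad0\le\xi_j\le s,\qquad sy_j=w\xi_j\quad(1\le j\le d).\tag{3.2}$$

Suppose that $U=[0,1]^d$, and let $x\in M(t)$. Then there is $z\in Z$ with $y=wz$ and $\xi=s(z_1,\dots,z_d)$. Indeed, for $w>0$ take $z=y/w$. For $w=0$ we have $y=0$ and $\xi=su$ with $u\in[0,1]^d$, and any $z\in Z$ that projects to $u$ will do.

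With $\theta=|t-t'|$, the point $(s,\xi,w+\theta,(w+\theta)z)$ belongs to $M(t')$. Its distance from $x$ is at most $\sqrt{N+1}\,\theta$, which gives (a).

Suppose instead that $u^*\in[0,1]^d\setminus U$. The closed cone

$$\widehat U:=\{(s,su)\mid s\ge0,\ u\in U\}\cup\{0\}$$

has some distance $\gamma>0$ from $(1,u^*)$. Every point of $M(0)$ has $(s,\xi)\in\widehat U$. For $w>0$ this follows from (3.2), and $w=0$ forces $s=0$ and $\xi=0$. Hence, for $\sigma>0$,

$$x_\sigma:=(\sigma,\sigma u^*,0,0)\in M(\sigma^\beta),\qquad\operatorname{dist}(x_\sigma,M(0))\ge\gamma\sigma.$$

Letting $\sigma\downarrow0$ gives (b).

(ii) Let $t=(t_0,\dots,t_d)$ and $x=(a_0,\dots,a_d,w,y,r)$. Minimize $r$ subject to

$$\begin{gathered}a_j\ge0,\quad a_j^2=t_j^2\quad(0\le j\le d),\qquad r\ge0,\qquad w+r^2=a_0,\\(w,y)\in\widehat Z,\qquad(a_0+a_j)y_j=a_jw\quad(1\le j\le d).\end{gathered}\tag{3.3}$$

Then $a_j=|t_j|$ and $M(0)=\{0\}$. The point with $w=0$, $y=0$ and $r=\sqrt{|t_0|}$ is always feasible, so $0\le\varphi(t)\le\sqrt{|t_0|}$. For $t_0=0$ this point has norm $\|t\|$.

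For $t_0\ne0$, put $u_j(t)=|t_j|/(|t_0|+|t_j|)$. A feasible point with $w>0$ exists if and only if $u(t)\in U$. In that case we may take $w=|t_0|$ and $r=0$, so

$$\varphi(t)=0,\qquad\operatorname{dist}(0,M(t))\le\sqrt{N+2}\,\|t\|.$$

Otherwise $\operatorname{dist}(0,M(t))\ge\varphi(t)=\sqrt{|t_0|}$.

Thus (A) and (L) hold if $U=[0,1]^d$. If not, the closed set $U$ misses a point of $[0,1)^d$. This point is the value of $u(t)$ along a whole ray, and both properties fail along that ray. □

With infinitely many constraints, the second level is reached even by linear systems.

**Theorem 3.3.**

(i) *Property* (R) *is $\Pi_2\mathbb R$-hard for semi-infinite systems that are affine in $x$ and have degree at most $4$.*

(ii) *Consider linear SIPs in two variables with data of degree at most $8$ and $M(0)=\{0\}$. It is $\Pi_2\mathbb R$-hard to distinguish the case that* (B), (C), (P) *all hold from the case that all three fail.*

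*Proof.* Take $G=0$ in (2.3), write $z=(u,v)$ with $u\in\mathbb R^d$, and put $H=\sum_jq_j^2$. A point $u\in[0,1]^d$ lies in $U$ if and only if $H(u,v)=0$ for some $v\in[0,1]^{N-d}$.

(i) For $x=(s,\xi,r)\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R$ and $\omega=(u,\tau)\in[0,1]^d\times[0,1]$, let

$$\ell_\omega(x)=2\langle\omega,\xi\rangle-\|\omega\|^2s-r.$$

Consider the system

$$\tau\,\ell_\omega(x)\le0,\qquad\ell_\omega(x)-H(u,v)\le0,\qquad(\omega,v)\in[0,1]^{N+1}.\tag{3.4}$$

By continuity in $\tau$ and because $H\ge0$, its solution set is $M(0)=\{x\mid\ell_\omega(x)\le0\text{ for all }\omega\}$.

If $U=[0,1]^d$, every $\ell_\omega$ occurs among the constraint functions. Raising $r$ by $h(x)_+$ then makes $x$ feasible, so (2.2) holds.

If $u^*\in[0,1]^d\setminus U$, there is $\gamma>0$ with $H(u,v)\ge\gamma$ for all $u$ near $u^*$ and all $v\in[0,1]^{N-d}$. Put $\omega^*=(u^*,0)$ and $x_\sigma=\sigma(1,\omega^*,\|\omega^*\|^2-\sigma^2)$ for $\sigma>0$. Then

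$$\ell_\omega(x_\sigma)=\sigma\big(\sigma^2-\|\omega-\omega^*\|^2\big).$$

This is at most $\sigma^3$, and it is positive only if $\tau<\sigma$ and $\|u-u^*\|<\sigma$. For small $\sigma$, the second group in (3.4) is therefore satisfied, and $h(x_\sigma)\le\sigma^4$. On the other hand, $\ell_{\omega^*}(x_\sigma)=\sigma^3$ gives

$$\operatorname{dist}(x_\sigma,M(0))\ge\sigma^3/\|\nabla\ell_{\omega^*}\|.$$

So (2.2) fails.

(ii) Let $t=(t_0,\hat t)$ with $\hat t=(t_1,\dots,t_d)$. Minimize $-x_1$ subject to

$$x_1\ge0,\qquad2\alpha x_1-\alpha^2\le x_2,\qquad2\alpha x_2-\alpha^2\le t_0^2\qquad(\alpha\in[0,1]),\tag{3.5}$$

$$t_j(t_j-t_0)x_1\le0\quad(1\le j\le d),\qquad t_0^6x_1\le t_0^4H(\hat t/t_0,v)\quad(v\in[0,1]^{N-d}).\tag{3.6}$$

The last right-hand side is a sum of squares of polynomials in $(t,v)$.

Let $|t_0|<1$. The choices $\alpha=0$ and $\alpha=1$ in (3.5) show that $x\in[0,1]^2$. Choosing $\alpha=x_1$ and $\alpha=x_2$, we see that (3.5) is equivalent to $x_1\ge0$ and $x_1^2\le x_2\le|t_0|$. In particular, $M(t)=\{0\}$ if $t_0=0$.

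Suppose that $U=[0,1]^d$ and $t_0\ne0$, and put $u=\hat t/t_0$. If $u\notin[0,1]^d$, the first group in (3.6) forces $x_1=0$. Otherwise the second group does. Hence $M(t)=\{0\}\times[0,|t_0|]$ and $\varphi(t)=0$ near $0$, and all three properties hold.

If $u^*\in[0,1]^d\setminus U$, take $t=\sigma(1,u^*)$. For small $\sigma>0$ the point $(\sqrt\sigma,\sigma)$ is feasible, so all three properties fail. □

**Theorem 3.4.** *Each of the six properties is $\Pi_1\mathbb R$-hard for finite quasiconvex programs of degree at most $6$. For* (R) *this holds even for systems with a Slater point.*

*Proof.* Let $Q_j$ be the quadratic forms of Lemma 2.3(i), and put $H=\sum_jQ_j^2$. In the *regular* case they have no nontrivial common zero, so $\max_j|Q_j(\xi)|\ge\gamma\|\xi\|^2$ for some $\gamma>0$. In the *singular* case they have a common zero $\xi^*$ of norm $1$.

For (B), (C) and (P), minimize $-x_1$ subject to

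$$x_1\ge0,\qquad x_1^2\le x_2,\qquad x_2^2\le\|t\|^2,\qquad H(t)x_1\le0.$$

Here $M(0)=\{0\}$. In the regular case $M(t)=\{0\}\times[0,\|t\|]$, and the three properties hold. In the singular case $(\sqrt\sigma,\sigma)\in M(\sigma\xi^*)$ for $\sigma>0$, and they fail.

For (A) and (L), use the linear program

$$x\to\min\quad\text{s.t. }x\ge0,\quad H(t)x\ge\|t\|^6.\tag{3.7}$$

Here $\Psi(0)=\{0\}$. In the regular case the solution is $O(\|t\|^2)$. In the singular case $M(\sigma\xi^*)$ is empty for $\sigma>0$.

For (R), choose an integer $\kappa$ larger than the sum of the absolute values of all coefficients of the $Q_j$. Put $\psi(\xi,r)=\kappa\|\xi\|^2+r^2-r$, and consider

$$\kappa\|\xi\|^2\pm Q_j(\xi)-r\le0\quad\text{for all }j,\qquad\psi(\xi,r)^3\le0.$$

The first functions are convex, the last one is quasiconvex, and $(0,1/2)$ is a Slater point.

Raising $r$ by $h(\xi,r)_+$ satisfies the first group. In the regular case the new point has $r\ge(\kappa+\gamma)\|\xi\|^2$. Near the origin this implies

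$$\psi(\xi,r)\le r\Big(r-\frac{\gamma}{\kappa+\gamma}\Big)\le0,$$

so (2.2) holds.

In the singular case, the point $x_\sigma=(\sigma\xi^*,\kappa\sigma^2)$ has $\psi(x_\sigma)=\kappa^2\sigma^4$ and $h(x_\sigma)=\kappa^6\sigma^{12}$. Since $\psi$ is locally Lipschitz and nonpositive on $M(0)$, the distance from $x_\sigma$ to $M(0)$ is at least a positive multiple of $\sigma^4$. So (2.2) fails. □

We can now prove the main result.

**Theorem 3.5.** *Consider programs (1.1)–(1.2) with $0\in\Psi(0)$ and $\Psi(0)$ bounded. On each of the four classes in Table 1, each of the six properties is $\Pi_k\mathbb R$-complete, where $k$ is the corresponding entry. All lower bounds hold for data of degree at most $8$, and those for* (C) *hold with a single real parameter.*

*Proof.* The lower bounds follow from Theorems 3.2–3.4, with $\beta=2$, and the inclusions between the classes. For (C) with one parameter in the quasiconvex classes, take the systems constructed for (R) and give every constraint the right-hand side $t$.

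For the upper bounds, put $\varphi_0=f(0,0)$. Each of (B), (A), (L), (P) holds if and only if the corresponding statement below holds for all large $K$. The variables $t,t'$ are universally quantified over the ball of radius $1/K$.

$$\begin{aligned}
\text{(B)}\quad&\forall x:\ x\in M(t)\ \Rightarrow\ f(x,t)\ge\varphi_0-K\|t\|;\\
\text{(A)}\quad&\exists x\in M(t):\ f(x,t)\le\varphi_0+K\|t\|;\\
\text{(L)}\quad&M(t)\cap B(0,K\|t\|)\ne\emptyset;\\
\text{(P)}\quad&\forall x:\ x\in M(t)\cap B(0,1/K)\ \Rightarrow\ M(t')\cap B(x,K\|t-t'\|)\ne\emptyset.
\end{aligned}$$

For (C), put $t'=0$ in the last line. Norms are expressed by auxiliary variables, and the choice of the discrete part of an index by a disjunction. By Lemma 2.1, it remains to count quantifier blocks.

*General programs.* The condition $x\in M(t)$ is quantifier-free for finite programs and universal for SIPs. This gives the first five entries of the second and fourth rows.

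For (R), we use Lemma 2.4 and Carathéodory's theorem. Condition (2.4) makes the following demand on all $x$ with $\|x\|\le1/K$, all $\eta>0$, all indices $i_0,\dots,i_n$ and all convex weights $\lambda_j$:

$$g_{i_j}(x,0)=\eta\ \ (0\le j\le n),\quad\Big\|\sum_j\lambda_j\nabla_xg_{i_j}(x,0)\Big\|<\frac1K\quad\Longrightarrow\quad\exists i:\ g_i(x,0)>\eta.$$

This is a $\Pi_1$ formula for finite programs and a $\Pi_2$ formula for SIPs.

*Quasiconvex programs.* The bounds for (B) and (R) are inherited from the general case.

We first show that the point $x$ in (A) may be restricted to $B(0,K)$, using the segment argument of [1, Thm. 3.2]. Let $R$ exceed the norm of every point of $\Psi(0)$. Suppose that $t^k\to0$, $x^k\in M(t^k)$, $\limsup f(x^k,t^k)\le\varphi_0$ and $\|x^k\|\ge R$. The points $z^k=Rx^k/\|x^k\|$ lie between $0$ and $x^k$, so

$$g_i(z^k,t^k)\le\max\{0,g_i(0,t^k)\},\qquad f(z^k,t^k)\le\max\{f(x^k,t^k),f(0,t^k)\}.$$

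A cluster point of $(z^k)$ would lie in $\Psi(0)$ and have norm $R$, which is impossible. Hence, if (A) holds with a constant $\rho$, the feasible points with $f(x,t)\le\varphi_0+(\rho+1)\|t\|$ lie in $B(0,R)$ for small $t$. This justifies the restriction.

The conclusions in (A), (L), (C) and (P) now all say that a quasiconvex polynomial system is solvable in a ball. For (A), the system includes $f(\cdot,t)-\varphi_0-K\|t\|\le0$. For $K\ge1$, each of these balls, enlarged by $1$, lies in $B(0,K+3)$. A common Lipschitz constant there is $\Lambda=\Lambda_0(K+3)^{\Delta}$, where $\Delta$ bounds the degrees and $\Lambda_0$ is an integer read off from the coefficients.

By Theorem 3.1, solvability means that no certificate (3.1) exists. This is a universal formula of polynomial length, since constancy in $x$ is expressed by the vanishing of coefficients. Thus (A) and (L) are given by $\Pi_1$ formulas, even for SIPs. In (C) and (P), the only remaining existential quantifier comes from the premise $x\in M(t)$, and it is absent for finite programs. This completes the first and third rows. □

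A *universal criterion* for a property is a polynomial-time procedure that turns the data into a quantifier-free formula $F(K,z)$ such that

$$\text{the property holds}\iff\text{for all large }K,\ F(K,z)\text{ holds for every }z.$$

The vector $z$ may contain polynomially many points, indices, directions and multipliers. Failure of such a criterion means that there is a singular sequence $z^k$ with $K_k\to\infty$. Lemma 2.4, applied to a finite system, is the model.

**Corollary 3.1.** *Suppose that $\exists\mathbb R\ne\forall\mathbb R$. One of the six properties has a universal criterion on a class in Table 1 if and only if its entry is $1$.*

*Proof.* For the entries equal to $1$, criteria were given in the preceding proof. Conversely, a universal criterion puts the problem into $\Pi_1\mathbb R$ by Lemma 2.1. If the entry is at least $2$, then $\Sigma_1\mathbb R\subset\Pi_2\mathbb R\subset\Pi_1\mathbb R$. Taking complements gives $\Sigma_1\mathbb R=\Pi_1\mathbb R$. □

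The moduli remain hard to compute when calmness is guaranteed by the theorems of [1].

**Corollary 3.2.**

(i) *For linear SIPs with $M(0)=\{0\}$ that satisfy* (C)*, it is $\Pi_2\mathbb R$-hard to decide whether the modulus of calmness from below of $\varphi$ is zero.*

(ii) *For programs that satisfy* (L)*, the same question for the modulus from above is $\Pi_2\mathbb R$-hard in the finite quadratic case and $\Pi_3\mathbb R$-hard for SIPs.*

*Approximating these moduli within any multiplicative factor is at least as hard.*

*Proof.* (i) In (3.5), replace $2\alpha x_1-\alpha^2\le x_2$ by $x_1\le x_2$. Then $0\le x_1\le x_2\le|t_0|$ for small $t$, so (C) holds. Either $\varphi$ vanishes near $0$, or $\varphi(\sigma(1,u^*))=-\sigma$ for small $\sigma>0$.

(ii) In (3.3), replace $w+r^2=a_0$ by $w+r=a_0$. Then (L) holds. Either $\varphi\equiv0$, or $\varphi(t)=|t_0|>0$ along a ray.

In both parts, the first alternative occurs exactly if $U=[0,1]^d$. □

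**Remark 3.1.** Program (3.7) can be rewritten as a linear program whose matrix and right-hand side are affine in $t$. Introduce a variable for each nonconstant monomial in $t$ of degree at most $6$, and for $x$ times each one of degree at most $4$. Link them by equations $y=t_j$, $y=t_jx$ and $y'=t_jy$. In the regular case all new variables are $O(\|t\|)$ at the solution. Since $\varphi\ge0=\varphi(0)$, two-sided calmness of $\varphi$ is $\forall\mathbb R$-complete for such linear programs. This contrasts with the canonical perturbations in [2], where the matrix is fixed.

**Remark 3.2.** For finite *convex* polynomial systems, (R) can be decided in polynomial time, so the use of quasiconvex functions in Theorem 3.4 matters. The test is a form of the link with Abadie's condition found in [19].

Discard the constraints inactive at $0$, and write $g_j(\cdot,0)=\ell_j+r_j$ with $\ell_j=\langle\nabla_xg_j(0,0),\cdot\rangle$. The polynomial $r_j$ is convex and nonnegative. Its zero set is a linear subspace, because a polynomial that vanishes on a convex set vanishes on its affine hull.

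Let $T=\{x\mid\ell_j(x)\le0\text{ for all }j\}$, let $J$ be the set of those $j$ with $\ell_j=0$ on $T$, and put $V=\operatorname{span}T$. By linear programming duality, there are $\lambda_j>0$ with $\sum_{j\in J}\lambda_j\ell_j=0$, and there is $e\in T$ with $\ell_j(e)<0$ for $j\notin J$. Moreover, $V=\{x\mid\ell_j(x)\le0,\ j\in J\}$. We claim that

$$\text{(R)}\iff V\subset W:=\{x\mid r_j(x)=0,\ j\in J\}.$$

Summing the constraints with the weights $\lambda_j$ shows that $M(0)\subset W$. For $x\in T$ we have $h(\sigma x)_+=O(\sigma^2)$, so (2.2) forces $x\in W$.

Conversely, let $V\subset W$. Hoffman's bound gives $\operatorname{dist}(x,V)=O(h(x)_+)$. For $x$ near $0$, projecting onto $V$ and moving by $O(h(x)_+)$ in the direction $e$ yields a feasible point. This proves the claim. The inclusion $V\subset W$ can be checked on a basis of $V$, found by linear programming.

**Remark 3.3.** Abadie's constraint qualification, the equality of the tangent cone and the linearized cone, is $\forall\exists\mathbb R$-complete for finite quadratic systems. Its definition is a $\Pi_2$ sentence. For hardness, take $G=0$ and add $w=s^2$ to (3.2). The linearized cone at $0$ is $\{(s,\xi,0,0)\mid0\le\xi_j\le s\}$, and the tangent cone is $\widehat U\times\{0\}$. They agree exactly if $U=[0,1]^d$.

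For finite polynomial systems, the Mangasarian–Fromovitz condition, property (R) and Abadie's condition are therefore decidable in polynomial time, $\forall\mathbb R$-complete and $\forall\exists\mathbb R$-complete, respectively.

For smooth data, a difference between (R) and (C) can be seen without any hypothesis from complexity theory.

**Example 3.1.** (No local sequential test for (C) with $C^\infty$ data) Let $a^k=(2^{-k},4^{-k})$, $k\ge1$. Choose a nonnegative $\psi\in C^\infty(\mathbb R^2)$ with zero set $\{0,a^1,a^2,\dots\}$ and vanishing Taylor series at $0$. Put

$$M(t)=\{x\mid\psi(x)\le0,\ x_2\le t\}.$$

Since $M(0)=\{0\}$ and $a^k\in M(4^{-k})$, the mapping is not calm.

Let $X_1,X_2,\dots\subset\mathbb R^2\setminus\{0\}$ be any sets of at most $N$ points each that shrink to $0$. The discs $D_k=B\big((2^{-k},-4^{-k}),4^{-k}/2\big)$ are disjoint. After passing to a subsequence of $(X_j)$, each $D_k$ meets at most one of these sets. It then contains a closed disc of radius $c\,4^{-k}$ that avoids all of them, where $c>0$ depends only on $N$.

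Let $\chi_k:\mathbb R^2\to[0,1]$ be a rescaled copy of a fixed bump function, supported in that smaller disc and equal to $1$ at its center. The derivatives of $\chi_k$ grow only like powers of $1/\|x\|$. Hence

$$\hat\psi=\psi\cdot\Big(1-\sum_k\chi_k\Big)$$

is $C^\infty$, with vanishing Taylor series at $0$. It agrees with $\psi$ near every point of the retained sets $X_j$.

The system with $\hat\psi$ in place of $\psi$ is calm. Indeed, all new zeros have $x_2<0$, and one of them lies within $3\cdot4^{-k}$ of $a^k$.

So the failure of (C) cannot be characterized by a condition on such sequences that passes to subsequences and uses only the data near their points and the Taylor series at $0$. For (R), Lemma 2.4 is a condition of exactly this kind. □

## 4. Concluding Remarks

For polynomial programs with a bounded nominal solution set and a known solution, Theorem 3.5 gives the exact level of the calmness properties of $\varphi$ and of the related Lipschitz properties of $M$. The completeness statements are unconditional. The nonexistence of criteria in Corollary 3.1 rests on the hypothesis $\exists\mathbb R\ne\forall\mathbb R$.

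These are worst-case results in growing dimension, and they leave room for exact criteria on smaller classes, as Remark 3.2 shows. The lower bounds for (A), (B) and (L) use an unbounded number of parameters, while one parameter suffices for (C). Boundedness of $\Psi(0)$ was needed only in the upper bound for (A) in the quasiconvex classes. We do not know whether it can be dropped there.

## References

[1] D. Klatte, On calmness of the optimal value function, Appl. Set-Valued Anal. Optim. 5 (2023), 253–264.

[2] M.J. Gisbert, M.J. Cánovas, J. Parra, F.J. Toledo, Calmness of the optimal value in linear programming, SIAM J. Optim. 28 (2018), 2201–2221.

[3] R. Henrion, J. Outrata, Calmness of constraint systems with applications, Math. Program. 104 (2005), 437–464.

[4] H. Gfrerer, First order and second order characterizations of metric subregularity and calmness of constraint set mappings, SIAM J. Optim. 21 (2011), 1439–1474.

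[5] D. Klatte, B. Kummer, Optimization methods and stability of inclusions in Banach spaces, Math. Program. 117 (2009), 305–330.

[6] B. Kummer, Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle, J. Math. Anal. Appl. 358 (2009), 327–344.

[7] M.H. Li, K.W. Meng, X.Q. Yang, On error bound moduli for locally Lipschitz and regular functions, Math. Program. 171 (2018), 463–487.

[8] J. Camacho, Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility, arXiv:2611.06224, 2026.

[9] A.Y. Kruger, Error bounds and metric subregularity, Optimization 64 (2015), 49–79.

[10] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987), 117–129.

[11] A.A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, Adv. Math. 397 (2022), 108119.

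[12] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013), 453–476.

[13] P. Bürgisser, F. Cucker, Exotic quantifiers, complexity classes, and complete problems, Found. Comput. Math. 9 (2009), 135–170.

[14] P. Jungeblut, L. Kleist, T. Miltzow, The complexity of the Hausdorff distance, Discrete Comput. Geom. 71 (2024), 177–213.

[15] M. Schaefer, D. Štefankovič, Beyond the existential theory of the reals, Theory Comput. Syst. 68 (2024), 195–226.

[16] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[17] M. Schaefer, Realizability of graphs and linkages, In: J. Pach (ed.), Thirty Essays on Geometric Graph Theory, pp. 461–482, Springer, New York, 2013.

[18] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

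[19] W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, SIAM J. Optim. 7 (1997), 966–978.
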